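\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\N}{\hat{\cal N}}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cumulative Distance Enumerators and the Number of Codes
beyond the Gilbert-Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number $Z$ of $q$-ary codes of length $n$ and size
$M=\lfloor q^{rn}\rfloor$ whose relative distance exceeds a fixed
$\delta\in(0,1-q^{-1})$ is studied through the entropy
$\frac{\ln Z}{nM}$ as $n\to\infty$.
For every $q$, the entropy is shown to drop discontinuously
(possibly to $-\infty$) when $r$ passes the asymptotic
Gilbert-Varshamov bound. Between this bound and the Singleton bound,
it is at most the volume exponent of a Hamming ball over $\ell$ symbols,
where the real number $\ell$ is an explicit function of $q$, $\delta$
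and $r$. As $q\to\infty$ this upper bound is attained up to an additive
$o(1)$, both when $\ell\ge2$ is a fixed integer and when
$\ell\to\infty$ with $\ell^3\ln^2q=o(q)$.
The main tool is a lower bound for the cumulative distance enumerator
of every code which is exponentially larger than the Singleton bound.
For linear codes a weaker result is obtained: at any fixed rate
beyond the Gilbert-Varshamov bound, the density of those with relative
distance greater than $\delta$ is $0$ or $\exp(-\Theta(n^2))$.
\end{abstract}

\section{Introduction}

Fix a set $F$ of $q\ge2$ symbols and a number $0<\delta<1-q^{-1}$.
A code of length $n$ is a non-empty set $C\subseteq F^n$.
Its {\em rate} is $\frac1n\log_q|C|$, and its {\em relative distance}
$\Delta(C)$ is its minimum Hamming distance divided by $n$.
By Gilbert \cite{Gil} and Varshamov \cite{V}, codes with
$\Delta(C)>\delta$ exist at all rates up to $r_\delta=1-H_q(\delta)$,
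the {\em GV-bound}; here $H_q$ is the $q$-ary entropy function.
Tsfasman, Vl\u adu\c t and Zink \cite{TVZ} went beyond this rate for
large alphabets. The Singleton bound excludes all rates above $1-\delta$.

Fan, Ling, Liu, Shen and Xing \cite{F} studied the
{\em cumulative distance enumerator} $\N_C(\delta)$, the number of
unordered pairs of distinct codewords at distance at most $\delta n$.
From its typical size they deduced that the density of the codes with
$\Delta(C)>\delta$ changes from nearly $1$ to nearly $0$ at the rate
$r_\delta$ for linear codes, and at $\frac12r_\delta$ for arbitrary codes.
Above the threshold lies their ``Area II'', where such codes are rare
but may exist. For arbitrary codes the GV-bound cuts it into a lower
part II$'$ and an upper part II$''$. Their second moment method gives only
an exponentially small upper bound for the density there.
It leaves open the question: how many codes are there in Area II,
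and in particular beyond the GV-bound?

Several works bear on this question. Cohen and Vardy \cite{CV} asked
what fraction of the linear codes attain the Jiang-Vardy bound
\cite{JV}, which is of order $n$ times the Gilbert-Varshamov size, and
they reported a proof by Dumer that the fraction tends to $0$.
Random linear codes up to this size are analysed in \cite{HHLT,YZ,Sag}.
Balogh, Treglown and Wagner \cite{BTW} and Dong, Mani and Zhao \cite{DMZ}
used graph containers to bound the total number of codes with a given
distance in terms of the Hamming bound. Kim, Liu and Tran \cite{KLT}
bounded that number from below. Gruica and Ravagnani \cite{GR} studied
densities of non-linear codes of fixed length as $q\to\infty$.
Parisi and Zamponi \cite{PZ} treated binary codes as a gas of hard
spheres and conjectured a phase transition at or below the order of the
Jiang-Vardy size. We know of no earlier asymptotic count of codes at a
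fixed rate beyond the GV-bound where such codes exist.

In this paper we count the codes of size $M=\lfloor q^{rn}\rfloor$ with
$\Delta(C)>\delta$. We write their number as $e^{snM}$ and call $s$ the
{\em entropy}; the length tends to infinity first, and bounds on $s$
refer to its upper and lower limits. Let $h$ be the binary entropy
function in natural units. For real $\ell\ge1$ put
\begin{equation}\label{Psi}
\Psi(\ell)=\begin{cases}\ln\ell, & \ell\le\frac1{1-\delta};\\[2pt]
 h(\delta)+\delta\ln(\ell-1), & \ell\ge\frac1{1-\delta}.\end{cases}
\end{equation}
For an integer $\ell$ this is the volume exponent of a Hamming ball of
relative radius $\delta$ over $\ell$ symbols. Our main result
(Theorems 4.2 and 4.3) is that, for every $q$ and $r_\delta<r<1-\delta$,
$$
 s\le\Psi(\ell),\qquad\mbox{where}\quad
 \Psi(\ell)-\delta\ln\ell=(1-\delta-r)\ln q,
$$
and that $s=\Psi(\ell)-o(1)$ as $q\to\infty$ with $\delta$ fixed,
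provided that $\ell\ge2$ is a fixed integer, or that $\ell\to\infty$ with
$\ell^3\ln^2q=o(q)$. For the other fixed $\ell>1$ the entropy is
determined within $\delta\ln\frac{\ell}{\lfloor\ell\rfloor}+o(1)$.
The codes which account for the count lie in {\em blow-ups} of algebraic
geometry codes, in which each symbol is replaced by about $\ell$ copies.

For every alphabet, the binary one included, we also show that the
GV-bound is a point of discontinuity (Theorem 4.1). Up to $r_\delta$ the
entropy is $(1-r)\ln q$, as if there were no condition on the distance.
Beyond $r_\delta$ it is at most $(1-r-\kappa)\ln q$, where $\kappa>0$ is
half the gap between the GV-bound and the first linear programming bound
\cite{MRRW}. The drop takes place at the Jiang-Vardy size, which is the
scale singled out in \cite{PZ}. Thus the GV-bound, although it is not
the threshold for arbitrary random codes, is a phase transition point for
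their number. For linear codes we determine only the order of the
logarithm of the density, when the density is not zero (Theorem 5.1).

The upper bounds for the entropy come from lower bounds for
$\N_S(\delta)$ which hold for {\em every} large set $S\subseteq F^n$.
The principal one (Theorem 3.1) says that, for fixed $q$ and $\ell>1$,
if $S$ exceeds the Singleton bound by a factor $\ell^{\delta n}$, then an
average word of $S$ has at least $e^{n\Psi(\ell)-o(n)}$ words of $S$ within
distance $\delta n$. Earlier bounds for distance distributions of
arbitrary codes use linear programming or binomial moments
\cite{KL,AB,ABL}. Keevash and Long \cite{KeL} counted the pairs at a
prescribed distance, with a small exponential loss, in codes of rate
close to $1$. Our proof starts, like the binomial moments, from subcodes
with restricted support, but it links these subcodes by a random walk.

Section 2 collects the notation and the elementary facts.
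Section 3 contains the lower bounds for cumulative distance enumerators.
Arbitrary codes are counted in Section 4 and linear codes are treated in
Section 5. Section 6 concludes the paper.

\section{The ball exponent and the GV-bound}

The following parameters are used in all sections:
\begin{equation}\label{parameters}
 \delta_0=1-q^{-1},\qquad \delta\in(0,\delta_0),\qquad
 \mu=1-\delta,\qquad d=\lfloor\delta n\rfloor .
\end{equation}
Unless we say that $q\to\infty$, asymptotic notation refers to
$n\to\infty$ with $q$ and $\delta$ fixed. We write
$h(x)=-x\ln x-(1-x)\ln(1-x)$, so that
$H_q(x)\ln q=h(x)+x\ln(q-1)$. The Hamming distance is $d_H$, and
$B(x,d)$ is the Hamming ball with center $x$ and radius $d$.
Its density in $F^n$ is (cf. \cite[\S2]{F})
\begin{equation}\label{beta}
 \beta=q^{-n}|B(x,d)|=\Theta\Big(q^{-n}\binom nd(q-1)^d\Big)
 =\Theta\big(n^{-1/2}q^{-r_\delta n}\big).
\end{equation}
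For any non-empty $S\subseteq F^n$ we have
\begin{equation}\label{degree}
 \sum_{x\in S}|S\cap B(x,d)|=|S|+2\N_S(\delta).
\end{equation}

We call the function $\Psi$ in (\ref{Psi}) the {\em ball exponent}.
It is continuous, and differentiation shows that
\begin{equation}\label{Psi-min}
 \Psi(\ell)=\min_{0<z\le1}\big(\ln(1+(\ell-1)z)-\delta\ln z\big)\le\ln\ell .
\end{equation}
We also need the function
\begin{equation}\label{phi}
 \varphi(\ell)=\Psi(\ell)-\delta\ln\ell=\begin{cases}
 \mu\ln\ell, & \ell\mu\le1;\\
 h(\delta)+\delta\ln(1-\ell^{-1}), & \ell\mu\ge1.\end{cases}
\end{equation}
It is strictly increasing, with $\varphi(1)=0$ and
$\varphi(q)=(\mu-r_\delta)\ln q$. Hence the equation
\begin{equation}\label{ell}
 \varphi(\ell)=(\mu-r)\ln q
\end{equation}
matches the rates $r\in(r_\delta,\mu)$ with the numbers $\ell\in(1,q)$.
The GV-bound corresponds to $\ell=q$ and the Singleton bound to $\ell=1$.

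For $0\le u\le\delta$ put
\begin{equation}\label{kappa}
 \gamma_\pm(u)=\frac1q\Big(\sqrt{(q-1)(1-u)}\pm\sqrt u\Big)^2,
 \qquad \kappa=\frac{H_q(\gamma_-(\delta))-r_\delta}{2}.
\end{equation}
The number $H_q(\gamma_-(\delta))$ is the $q$-ary form of the first linear
programming bound. Part (i) of the next lemma is well known; we prove
both parts for completeness.

\medskip{\bf Lemma 2.1.}~ {\it {\rm(i)} $\kappa>0$.
{\rm(ii)} If $0\le u\le\delta$ and $\gamma_-(u)\le x\le\gamma_+(u)$, then
$H_q(x)\ge H_q(\gamma_-(\delta))$.}

\medskip{\bf Proof.}~ Write $\delta_0=\sin^2a$ and $\delta=\sin^2b$, where
$\frac\pi4\le a<\frac\pi2$ and $0<b<a$. Then
$\gamma_\pm(\sin^2t)=\sin^2(a\pm t)$. The function
$G(t)=H_q(\sin^2t)\ln q$ satisfies
$$
 G'(t)=2\sin2t\,\ln\frac{\tan a}{\tan t}
 =4\sin2t\int_t^a\frac{dv}{\sin2v},\qquad G''(t)=2G'(t)\cot2t-4 .
$$

(i) Let $\Gamma(t)=G(t)+G(a-t)$. Then $\Gamma(0)=\Gamma(a)=\ln q$ and
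$\Gamma(b)=(1+2\kappa)\ln q$. At a critical point $t\in[\frac a2,a)$ we
have $G'(t)=G'(a-t)$. Using $\ln x<x-1$ for $x>1$, we get
$$
 \Gamma''(t)=\frac{4\sin2a}{\sin(2a-2t)}\ln\frac{\tan a}{\tan t}-8
 <\frac{8\sin a}{\sin a+\sin(2t-a)}-8\le0 .
$$
By symmetry $\Gamma$ has no local minimum in $(0,a)$, so $\Gamma(b)>\ln q$.

(ii) Let $b'=\min\{b,\frac\pi2-a\}$. The number $x$ lies between
$\sin^2(a-b)$ and $\sin^2(a+b')$. For $0<t<b'$ we have
$$
 G'(a+t)+G'(a-t)=4\int_0^t
 \frac{-\sin4a\,\sin(2t-2v)}{\sin(2a-2v)\sin(2a+2v)}\,dv\ge0 .
$$
Hence $G(a+b')\ge G(a-b')\ge G(a-b)$, and the concavity of $H_q$
gives the claim.\qed

\section{Cumulative distance enumerators of all codes}

By the Singleton bound, $\N_S(\delta)\ge1$ as soon as $|S|>q^{n-d}$.
The main result of this section tells how fast the enumerator must grow
beyond that size.

\medskip{\bf Theorem 3.1.}~ {\it Fix $q$, $\delta$ and a real number
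$\ell>1$. Every $S\subseteq F^n$ with $|S|\ge q^{n-d}\ell^{\,d}$ satisfies
$$
 \N_S(\delta)\ge|S|\exp\big(n\Psi(\ell)-o(n)\big),
$$
where the term $o(n)$ does not depend on $S$.}

\medskip
Here is the idea. If the symbols of a typical word $x\in S$ are fixed
outside a window of $d$ coordinates, then about $\ell^d$ or more words of
$S$ remain. They may all be much closer to $x$ than $d$, and then
different windows yield the same words many times. If the window is
enlarged, their typical distance from $x$ may jump past $d$.
So we keep the size of the window and move it, one coordinate at a time.
Each new coordinate contributes a factor $\ell$ to the count, and along
enough trajectories the distance from $x$ changes slowly, so that we can
stop when it reaches $d$.

\medskip{\bf Proof.}~ Fix $1<\ell_1<\ell$ and $0<\eps<1$. Let $n$ be large,
and set
$$
 \eta=n^{-1/20},\qquad T=\lceil n\ln n\rceil .
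$$
All estimates below are uniform in $S$.

A set $W$ of $k$ coordinates partitions $S$ into classes of words
which agree outside $W$. A class $\Phi$, labelled by its {\em window} $W$,
is called a {\em $k$-cell}. The formula
$$
 \pi_k(\Phi)=\frac{|\Phi|}{|S|\binom nk}
$$
defines a probability distribution on the $k$-cells. It is the law of the
cell determined by a uniform word of $S$ and an independent uniform window.
We call a $k$-cell $\Phi$ {\em regular} if
\begin{itemize}
\item[(R1)] $|\Phi|\ge\ell_1^k$; and
\item[(R2)] for $Y$ uniform in $\Phi$ and for every $x\in F^n$, the
variance of $d_H(x,Y)$ is at most $\eta^4n^2$.
\end{itemize}
The first step is to choose $k$. For (R2) we use the pinning argument of
Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}.

\medskip{\bf Lemma 3.1.}~ {\it There is a $k$ with $d-\sqrt n\le k\le d$ such
that the irregular $k$-cells have $\pi_k$-probability $O(\eta)$.}

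\medskip{\bf Proof.}~ A window has at most $q^{n-k}$ cells. So, for every $k$
in the range, (R1) fails with probability at most
$q^{n-k}\ell_1^k/|S|\le q^{\sqrt n}(\ell_1/\ell)^d$, which is exponentially
small.

Let $X$ be uniform in $S$. Let $g(k)\in[0,\ln q]$ be the conditional Shannon
entropy $H(X_i\mid X_j,\,j\notin W)$, averaged over all windows $W$ of size
$k$ and all $i\in W$. For a $k$-cell $\Phi$ and $Y$ uniform in $\Phi$, let
$I(\Phi)$ be the mutual information of $Y_i$ and $Y_j$, averaged over the
pairs $i\ne j$ in the window. Then
$$
 g(k)-g(k-1)=\sum_\Phi\pi_k(\Phi)I(\Phi).
$$
These differences telescope, so one of them with $d-\sqrt n\le k\le d$ is
$O(n^{-1/2})$. Take this $k$. By Pinsker's inequality, the covariance of the
indicators of $Y_i\ne x_i$ and $Y_j\ne x_j$ is at most the square root of the
mutual information of $Y_i$ and $Y_j$. Hence the variance in (R2) is at most
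$n+n^2\sqrt{I(\Phi)}$ for every $x$. Thus (R2) can fail only if
$I(\Phi)>\eta^8/4$. By Markov's inequality this has probability
$O(n^{-1/2}\eta^{-8})=O(\eta^2)$.\qed

\medskip
In the second step we define a Markov chain on the $k$-cells. It is a
down-up walk of the kind used for high-dimensional expanders
(cf. \cite{KM}), but no expansion will be needed.
From a cell $\Phi$ with window $W$, one step is made as follows.
\begin{itemize}
\item {\em Down.} Choose $i\in W$ uniformly. Choose a symbol $a$ with
probability $P_{\Phi,i}(a)=|\{y\in\Phi: y_i=a\}|/|\Phi|$. Pass to the
$(k-1)$-cell $\Phi^-=\{y\in\Phi:y_i=a\}$ with window $W\setminus\{i\}$.
\item {\em Up.} Choose $j$ uniformly among the $n-k+1$ coordinates outside
$W\setminus\{i\}$. Pass to the $k$-cell $\Phi'\supseteq\Phi^-$ with window
$(W\setminus\{i\})\cup\{j\}$.
\end{itemize}
The two moves are time reversals of each other, because
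\begin{equation}\label{reversal}
 \pi_k(\Phi)\cdot\frac1k\cdot\frac{|\Phi^-|}{|\Phi|}
 =\pi_{k-1}(\Phi^-)\cdot\frac1{n-k+1}.
\end{equation}
In particular $\pi_k$ is stationary. Call the pair $(\Phi,\Phi^-)$
{\em safe} if $\Phi$ is regular and $|\Phi^-|\ge\eta|\Phi|$. Call the step
safe if both $(\Phi,\Phi^-)$ and $(\Phi',\Phi^-)$ are safe.
Let $\Phi_0,\Phi_1,\dots,\Phi_T$ be the chain started from $\pi_k$.

\medskip{\bf Lemma 3.2.}~ {\it All $T$ steps are safe with probability at
least $e^{-o(n)}$.}

\medskip{\bf Proof.}~ A down move gives $|\Phi^-|<\eta|\Phi|$ with
probability at most $q\eta$. By (\ref{reversal}) the two pairs of a step
have the same law. So, by Lemma 3.1, a single step is safe with probability
$1-O(\eta)$.

Define $A:L^2(\pi_{k-1})\to L^2(\pi_k)$ by letting $(Af)(\Phi)$ be the
expectation, over a down move from $\Phi$, of $f(\Phi^-)$ times the
indicator that $(\Phi,\Phi^-)$ is safe. By (\ref{reversal}), the adjoint
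$A^*$ is the same operator for the up move. The probability in the lemma is
therefore $\langle{\bf1},(AA^*)^T{\bf1}\rangle$. The operator $AA^*$ is
positive semidefinite and $\bf1$ is a unit vector. Jensen's inequality for
the spectral decomposition (cf. \cite{BR}) gives
$$
 \langle{\bf1},(AA^*)^T{\bf1}\rangle\ge\langle{\bf1},AA^*{\bf1}\rangle^T
 =(1-O(\eta))^T=e^{-o(n)},
$$
since $\eta T=o(n)$.\qed

\medskip
The third step shows that the walk is unlikely to lead to any given word.
We realize the chain in the following way. Choose independently
\begin{itemize}
\item a uniform word $X\in S$;
\item a uniform list of $n-k$ distinct coordinates, placed in {\em slots}
$1,\dots,n-k$;
\item a uniform sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ in
$\{0,1,\dots,n-k\}^T$.
\end{itemize}
We call these three objects the {\em data}. The window of $\Phi_0$ consists
of the unlisted coordinates, and $X\in\Phi_0$. At step $s$ the down move is
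made with fresh randomness; let it choose $i_s$ and $a_s$. If $\sigma_s=0$,
then $i_s$ returns to the window. Otherwise the coordinate in slot
$\sigma_s$ enters the window, and $i_s$ takes its slot.

For $0\le t\le T$ let
$$
 J_t=\big\{1\le s\le t:\ \sigma_s\notin\{0,\sigma_{s+1},\dots,\sigma_t\}\big\}.
$$
This set records the last use of each slot used up to time $t$, and it
depends only on $\sigma$. Let $U_t$ be the set of all coordinates except
those in the slots not used up to time $t$. Then $|U_t|=k+|J_t|$, and given
$X$ and $\sigma$ the set $U_t$ is uniform among the sets of this size.
Every $y\in\Phi_t$ satisfies
\begin{equation}\label{frozen}
 y_i=X_i\quad(i\notin U_t),\qquad\qquad y_{i_s}=a_s\quad(s\in J_t).
\end{equation}
Put $\xi_s=-\ln P_{\Phi_{s-1},i_s}(a_s)$, and let $E_t$ be the event that
$\Phi_t$ is regular and
$$
 \sum_{s\in J_t}\xi_s\ge|J_t|\ln\ell_1-\eps n .
$$
Finally, given the data and the whole walk, let $Y_t$ be uniform in $\Phi_t$.

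\medskip{\bf Lemma 3.3.}~ {\it Let $0\le t\le T$.

{\rm(i)} The probability that $\Phi_0,\dots,\Phi_t$ are regular and $E_t$
fails is at most $\exp(-\eps^2n/(2q))$.

{\rm(ii)} Let $x,y\in S$, $w=d_H(x,y)$ and $u=|U_t|$. Then}
\begin{equation}\label{point}
 \Pr\big(E_t,\ Y_t=y\mid X=x,\ \sigma\big)\le
 e^{\eps n}\,\ell_1^{-u}\binom uw\Big/\binom nw .
\end{equation}

{\bf Proof.}~ Condition on the data, so that $J_t$ and $U_t$ are fixed.

(i) Condition also on the first $s-1$ steps, and assume that $\Phi_{s-1}$ is
regular. The mean of $\xi_s$ is the average entropy of the $k$ distributions
$P_{\Phi_{s-1},i}$. By subadditivity of entropy and (R1), it is at least
$\frac1k\ln|\Phi_{s-1}|\ge\ln\ell_1$. The second moment of $\xi_s$ is at most
$q$, since $p\ln^2p\le1$ on $(0,1]$. As $\xi_s\ge0$, the conditional mean of
$e^{-\theta\xi_s}$ is at most $\exp(-\theta\ln\ell_1+q\theta^2/2)$ for every
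$\theta>0$. Apply this successively for $s\in J_t$ to the factors
$e^{-\theta\xi_s}\,{\bf1}[\Phi_{s-1}\mbox{ is regular}]$. By Markov's
inequality the probability in (i) is at most
$\exp(-\theta\eps n+q\theta^2n/2)$. Take $\theta=\eps/q$.

(ii) Each factor of the product
$\prod_{s\in J_t}e^{\xi_s}\,{\bf1}[a_s=y_{i_s}]$ has conditional mean at most
$1$, given the earlier steps and $i_s$. So the product has mean at most $1$.
If $E_t$ holds and $y\in\Phi_t$, then by (\ref{frozen}) the product is at
least $\ell_1^{|J_t|}e^{-\eps n}$. This event therefore has probability at
most $e^{\eps n}\ell_1^{-|J_t|}$. When it occurs, $Y_t=y$ with probability at
most $\ell_1^{-k}$, by (R1). Hence, given the data, the event in (\ref{point})
has probability at most $e^{\eps n}\ell_1^{-u}$. By (\ref{frozen}) it is
impossible unless $U_t$ contains the $w$ coordinates where $x$ and $y$ differ.
Given $X=x$ and $\sigma$, this inclusion has probability
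$\binom uw/\binom nw$.\qed

\medskip
We record two cases of (\ref{point}). If $u\ge(1-\eps)n$, then by
(\ref{Psi-min}) its right side is at most
\begin{equation}\label{rho}
 \rho=\exp\big(-n\Psi(\ell_1)+\eps(1+\ln\ell_1)n+o(n)\big).
\end{equation}
The same holds, for every $u$, if $d-4\eta n\le w\le d$. Indeed, when
$\ell_1\mu\ge1$ we use $\binom uw(\ell_1-1)^w\le\ell_1^u$ and
$\binom nw(\ell_1-1)^w=e^{n\Psi(\ell_1)+o(n)}$. When $\ell_1\mu<1$ we have
$w\ge(1-\ell_1^{-1})n$ for large $n$. Then $\ell_1^{-u}\binom uw$ is
non-decreasing in $u\le n$, so the right side of (\ref{point}) is at most
$e^{\eps n}\ell_1^{-n}=e^{\eps n-n\Psi(\ell_1)}$.

\medskip
The last step is to stop the walk. Let $\cal S$ be the event that all steps
are safe, that $E_t$ holds for all $t\le T$, and that $|U_T|\ge(1-\eps)n$.
The last condition fails only if more than $\eps n$ slots are never used,
which has probability at most $2^n(1-\eps)^T$. Lemmas 3.2 and 3.3(i) give
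$$
 \Pr({\cal S})\ge e^{-o(n)}-(T+1)e^{-\eps^2n/(2q)}-2^n(1-\eps)^T=e^{-o(n)}.
$$

Assume that $\cal S$ occurs, and let $D_t$ be the mean distance from $X$ to
the words of $\Phi_t$. By (R2) and Chebyshev's inequality, all but
$\eta^2|\Phi_t|$ words $y\in\Phi_t$ satisfy $|d_H(X,y)-D_t|\le\eta n$.
The $(k-1)$-cell between $\Phi_{t-1}$ and $\Phi_t$ contains at least an
$\eta$-fraction of each of them. So at most a $2\eta$-fraction of it is
exceptional for one of the two cells, and some word is exceptional for
neither. It follows that
$$
 |D_t-D_{t-1}|\le2\eta n .
$$
Suppose that $D_t\ge d-3\eta n$ for some $t$, and take the first such $t$.
If $t=0$, all words of $\Phi_0$ are within distance $k\le d$ of $X$.
If $t>0$, then $D_t\le d-\eta n$. In both cases at least half of $\Phi_t$ is
at a distance between $d-4\eta n$ and $d$ from $X$. If there is no such $t$,
then at least half of $\Phi_T$ lies in $B(X,d)$. Therefore
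\begin{align*}
 \tfrac12\Pr({\cal S})&\le\sum_{t=0}^T
 \Pr\big(E_t,\ d-4\eta n\le d_H(X,Y_t)\le d\big)\\
 &\qquad+\Pr\big(E_T,\ |U_T|\ge(1-\eps)n,\ d_H(X,Y_T)\le d\big)\\
 &\le(T+2)\,\rho\;\E|S\cap B(X,d)| .
\end{align*}
Since $\eps>0$ and $\ell_1<\ell$ are arbitrary, (\ref{rho}) gives
$\E|S\cap B(X,d)|\ge e^{n\Psi(\ell)-o(n)}$. As $\Psi(\ell)>0$,
Theorem 3.1 follows from (\ref{degree}).\qed

\medskip{\bf Remark 3.1.}~ For a random code of rate $r>\frac12r_\delta$, the
growth rate $\frac1n\log_q\N_C(\delta)$ tends in probability to $2r-r_\delta$
\cite[Theorem 4.1]{F}. If $r>1-\delta$ and $\ell=q^{(r+\delta-1)/\delta}$, then
Theorem 3.1 says that {\em every} code of rate $r$ has growth rate at least
$$
 2r-r_\delta-\frac{\varphi(q)-\varphi(\ell)}{\ln q}-o(1).
$$
When $\ell\mu\ge1$ the loss is at most $\frac{\delta}{(\ell-1)\ln q}$.
For fixed $r$ and $\delta$ this is polynomially small in $q$.

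\medskip
For very dense codes there is no loss in the exponent at all. The proof is the
eigenvalue argument behind Hoffman's bound. For $q=2$ the same half gap
$\kappa$ occurs in Samorodnitsky's lower bound for Delsarte's linear program
\cite{Sam}, and in \cite{PZ}.

\medskip{\bf Theorem 3.2.}~ {\it Let $0<\kappa'<\kappa$. There is a $c>0$ such
that, for large $n$, every $S\subseteq F^n$ with $|S|\ge q^{(1-\kappa')n}$
satisfies $\N_S(\delta)\ge c\beta|S|^2$.}

\medskip{\bf Proof.}~ Let $w\in\{d-1,d\}$ be even, and join two words of $F^n$
if their distance is $w$. This graph is regular, of degree
$v=\binom nw(q-1)^w=\Theta(\beta q^n)$. Its eigenvalues are the values
$K_w(j)$, $0\le j\le n$, of the Krawtchouk polynomial of degree $w$, with
multiplicities $\binom nj(q-1)^j$; see \cite{MS}. The trace of the squared
adjacency matrix is $q^nv$, so
\begin{equation}\label{trace}
 \binom nj(q-1)^jK_w(j)^2\le q^nv .
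\end{equation}
By the three-term recurrence, the roots of $K_w$ are the eigenvalues of the
symmetric tridiagonal matrix with diagonal entries
$\frac1q(i+(q-1)(n-i))$ for $0\le i<w$, and off-diagonal entries
$\frac1q\sqrt{(q-1)i(n-i+1)}$ for $0<i<w$. By Gershgorin's theorem, each root
divided by $n$ is within $o(1)$ of the interval
$\bigcup_{0\le u\le\delta}[\gamma_-(u),\gamma_+(u)]$.

Since $w$ is even, $K_w$ has a positive leading coefficient and can be negative
only between its extreme roots. So if $K_w(j)<0$, then
$H_q(j/n)\ge H_q(\gamma_-(\delta))-o(1)$ by Lemma 2.1(ii). Now (\ref{trace})
and (\ref{beta}) show that the least eigenvalue is at least
$-vq^{-\kappa n+o(n)}$. Splitting the indicator vector of $S$ into its constant
part and the orthogonal part, we get
$$
 2\N_S(\delta)\ge\frac{v|S|^2}{q^n}-vq^{-\kappa n+o(n)}|S|\ge\frac{v|S|^2}{2q^n}
$$
for large $n$.\qed

\section{Arbitrary random codes}

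Let $Z_n(M)$ be the number of codes $C\subseteq F^n$ with $|C|=M$ and
$\Delta(C)>\delta$, and let
$$
 P_n(M)=Z_n(M)\Big/\binom{q^n}M
$$
be their density. For $r\in(0,1)$ and $M=\lfloor q^{rn}\rfloor$ this is the
probability $\Pr(\Delta(C_r)>\delta)$ studied in \cite{F}. The lower and upper
{\em entropies} at the rate $r$ are
$$
 s^-(r)=\liminf_{n\to\infty}\frac{\ln Z_n(M)}{nM},\qquad
 s^+(r)=\limsup_{n\to\infty}\frac{\ln Z_n(M)}{nM},
$$
with $\ln0=-\infty$. Note that
\begin{equation}\label{all}
 \ln\binom{q^n}M=M\big(n\ln q-\ln M+O(1)\big).
\end{equation}

Two counting lemmas will be used. The first is the algorithm of Kleitman and
Winston \cite{KW}. Alon and R\"odl \cite{AR} combined it with eigenvalue bounds,
as we do in Theorem 4.1(iii). The second is the greedy algorithm.

\medskip{\bf Lemma 4.1.}~ {\it Let $R\ge1$, $\alpha\in(0,1]$ and $M\le q^n$ depend
on $n$, with $\alpha M/n\to\infty$. Assume that every $S\subseteq F^n$ with
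$|S|\ge R$ contains a word $x$ with $|S\cap B(x,d)|\ge\alpha|S|$. Then
$\ln Z_n(M)\le M\ln(R/M)+o(nM)$.}

\medskip{\bf Proof.}~ Order $F^n$, and let $\Delta(C)>\delta$. Start with $S=F^n$.
While $|S|\ge R$, take the first $x\in S$ which maximizes $|S\cap B(x,d)|$.
If $x\notin C$, delete $x$ from $S$. If $x\in C$, mark $x$ and delete $B(x,d)$
from $S$. Each marking multiplies $|S|$ by at most $1-\alpha$, so at most
$u=1+\lfloor\alpha^{-1}n\ln q\rfloor=o(M)$ words are marked. The set of marked
words determines the whole run, and the final $S$ contains all unmarked words of
$C$. Hence
$$
 Z_n(M)\le\sum_{i=0}^uq^{ni}\frac{R^{M-i}}{(M-i)!}
 \le(u+1)\,q^{2nu}\Big(\frac{eR}M\Big)^M,
$$
which gives the claim.\qed

\medskip{\bf Lemma 4.2.}~ {\it If a non-empty $S\subseteq F^n$ satisfies
$|S\cap B(x,d)|\le\frac{|S|}{2M}$ for all $x\in S$, then
$Z_n(M)\ge(|S|/2)^M/M!$.}

\medskip{\bf Proof.}~ Choose the codewords from $S$ one by one. At each step at
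least half of $S$ lies outside the balls around the earlier codewords.\qed

\medskip
We first describe the density on the two sides of the GV-bound.

\medskip{\bf Theorem 4.1.}~ {\it Fix $q\ge2$ and $\delta\in(0,\delta_0)$. Let
$\beta$ and $\kappa$ be as in (\ref{beta}) and (\ref{kappa}), and let
$2\le M\le q^n$.

{\rm(i)} If $M=\lfloor q^{rn}\rfloor$ with $\frac12r_\delta<r\le r_\delta$, then
$\ln P_n(M)=-(\frac12+o(1))\beta M^2$.

{\rm(ii)} If $\beta M/n\to0$, then $P_n(M)\ge\exp(-o(nM))$.

{\rm(iii)} If $\beta M/n\to\infty$, then $P_n(M)\le q^{-(\kappa-o(1))nM}$.}

\medskip{\bf Proof.}~ Put $\lambda=\beta M$. Let $p$ be the probability that $M$
independent uniform words $X_1,\dots,X_M$ are pairwise at distance greater than
$d$. Then $P_n(M)$ is $p$ divided by the probability that these words are
distinct.

(i) Here $\lambda\to0$ by (\ref{beta}). The words are distinct with probability
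$\exp(-O(M^2/q^n))=\exp(-o(\beta M^2))$, so it suffices to estimate $p$. Clearly
$$
 p\ge\prod_{t<M}(1-t\beta)=\exp\big(-(\tfrac12+o(1))\beta M^2\big).
$$
For the upper bound fix $0<\eps<1$. Call $t$ {\em wasteful} if the balls of radius
$d$ around $X_1,\dots,X_{t-1}$ cover more than an $\eps$-fraction of $B(X_t,d)$.
Given the earlier words, the covered fraction has mean at most $\lambda$, so $t$ is
wasteful with probability at most $\lambda/\eps$. Hence the probability of at least
$\eps M$ wasteful indices is at most $2^M(\lambda/\eps)^{\eps M}\le e^{-M}$ for
large $n$. As long as there are fewer, the first $t$ balls cover a set of density at
least $(1-\eps)\beta(t-\eps M)$, which $X_{t+1}$ has to avoid. Thus
$$
 p\le e^{-M}+\exp\big(-(\tfrac12(1-\eps)^3-o(1))\beta M^2\big).
$$
Since $\beta M^2=o(M)$ and $\eps$ is arbitrary, (i) follows.

(ii) If $\lambda\le\frac12$, Lemma 4.2 with $S=F^n$ gives $P_n(M)\ge2^{-M}$.
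For $\lambda>\frac12$ we use the local sparsity exploited in \cite{JV,VW,KLT}.
There is a $c>0$ such that, for large $n$, two independent uniform words of
$B(x,d)$ are within distance $d$ of each other with probability at most $e^{-cn}$.
Indeed, up to exponentially small probability their relative distances from $x$
are close to $\delta$, and their mutual relative distance is close to
$2\delta-\delta^2/\delta_0>\delta$.

Fix $0<\eps<c/3$. Take $N=\lceil Me^{\eps n}\rceil$ independent uniform words, and
join two indices if their words are within distance $d$. Put $D=\beta N$; then
$\frac12e^{\eps n}\le D\le ne^{\eps n}$. The expected number of edges is at most
$DN/2$, and that of triangles is at most $ND^2e^{-cn}=o(N)$. So with probability at
least $\frac13$ there are at most $DN$ edges and at most $N/2$ triangles. Deleting a
vertex from each triangle leaves a triangle-free graph with at least $N/2$ vertices
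and average degree at most $4D$. By Shearer's theorem \cite{Sh}, such a graph has an
independent set of size $\Omega(\frac ND\ln D)=\Omega(\eps n/\beta)$, and this
exceeds $M$ for large $n$. The union bound gives $\binom NMp\ge\frac13$. Hence
$P_n(M)\ge p\ge\exp(-(\eps n+O(1))M)$, which proves (ii).

(iii) Let $0<\kappa'<\kappa$. By Theorem 3.2 and (\ref{degree}), Lemma 4.1 applies
with $R=q^{(1-\kappa')n}$ and $\alpha=c\beta$ for some $c>0$. Now use (\ref{all}) and
let $\kappa'\to\kappa$.\qed

\medskip{\bf Corollary 4.1.}~ {\it For every $q\ge2$ and $\delta\in(0,\delta_0)$,}
$$
 \begin{cases}s^-(r)=s^+(r)=(1-r)\ln q, & {\rm if}~~r\le r_\delta;\\[3pt]
 s^+(r)\le(1-r-\kappa)\ln q, & {\rm if}~~r>r_\delta.\end{cases}
$$

\medskip
For example, if $q=2$ and $\delta=0.11$, then $r_\delta\approx0.500$ and
$\kappa\approx0.098$. The corollary does not assert that there are codes at a rate
$r>r_\delta$. If there are none, the entropy is $-\infty$.

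We now turn to the count between the GV-bound and the Singleton bound.

\medskip{\bf Theorem 4.2.}~ {\it Fix $q\ge2$, $\delta\in(0,\delta_0)$ and
$r_\delta<r<1-\delta$, and define $\ell$ by (\ref{ell}). Then $s^+(r)\le\Psi(\ell)$.}

\medskip{\bf Proof.}~ Take $\ell<\ell'<q$ and $R=\lceil q^{n-d}\ell'^{\,d}\rceil$.
By Theorem 3.1, in every set of exactly $R$ words, the pairs at distance at most $d$
form at least a fraction
$$
 \alpha=\exp\big(n\Psi(\ell')-o(n)\big)/R
$$
of all pairs. Averaging over subsets of size $R$ shows the same for every $S$ with
$|S|\ge R$. So some $x\in S$ has $|S\cap B(x,d)|\ge1+\alpha(|S|-1)\ge\alpha|S|$.
For $M=\lfloor q^{rn}\rfloor$, Eqn (\ref{ell}) gives
$$
 \tfrac1n\ln(R/M)\to\varphi(\ell)+\delta\ln\ell',\qquad
 \tfrac1n\ln(\alpha M)\to\varphi(\ell')-\varphi(\ell)>0 .
$$
By Lemma 4.1, $s^+(r)\le\varphi(\ell)+\delta\ln\ell'$. Let $\ell'\to\ell$.\qed

\medskip{\bf Theorem 4.3.}~ {\it Fix $\delta\in(0,1)$, and let $q\to\infty$ through
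the integers. Let $\ell=\ell(q)$ satisfy $\inf_q\ell(q)>1$ and $\ell^3\ln^2q=o(q)$,
and let $r=1-\delta-\frac{\varphi(\ell)}{\ln q}$. Then
$$
 \Psi(\ell)-\delta\ln\frac{\ell}{\lfloor\ell\rfloor}-o(1)
 \le s^-(r)\le s^+(r)\le\Psi(\ell).
$$
In particular $s^\pm(r)=\Psi(\ell)-o(1)$ if $\ell$ is an integer, or if
$\ell\to\infty$.}

\medskip
The upper bound is Theorem 4.2. For the lower bound we first describe the blow-ups.
Let $p$ be a prime with $Q=p^2\le q$ and $\frac1{p-1}<\mu$. We use the following
result of \cite{TVZ}: for all large $n$ there is a code $C^*\subseteq\mathbb F_Q^n$
with $\Delta(C^*)>\delta$ and rate at least $\mu-\frac1{p-1}-o(1)$. All large lengths
are covered, because the modular curve $X_0(N)$ of prime level $N\ne p$ has genus
$(1+o(1))\frac N{12}$ and at least $(p-1-o(1))\frac N{12}$ points over $\mathbb F_Q$,
and the ratio of consecutive primes tends to $1$. Put
$$
 \Lambda=\frac qQ,\qquad\theta=\Lambda-\lfloor\Lambda\rfloor,\qquad
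 e_p=\frac{\ln Q}{p-1},
$$
so that
\begin{equation}\label{TVZ}
 \tfrac1n\ln|C^*|\ge\mu\ln q-\mu\ln\Lambda-e_p-o(1).
\end{equation}
Partition $F$ into $Q$ classes, of which $\theta Q$ have size
$\lfloor\Lambda\rfloor+1$ and the others have size $\lfloor\Lambda\rfloor$.
Label the classes by the elements of $\mathbb F_Q$. Let $f:F^n\to\mathbb F_Q^n$
replace each symbol by the label of its class. The set $f^{-1}(C^*)$ is a
{\em blow-up} of $C^*$. The geometric mean of the class sizes, and the mean size of
the class of a uniform symbol of $F$, are respectively
$$
 \Lambda_0=\lfloor\Lambda\rfloor^{1-\theta}(\lfloor\Lambda\rfloor+1)^\theta,\qquad
 \Lambda_1=\Lambda+\frac{\theta(1-\theta)}\Lambda .
$$

\medskip{\bf Lemma 4.3.}~ {\it Let $q$ and $p$ be fixed as above, let $r\in(0,1)$,
and put $\tau=(\mu-r)\ln q$.

{\rm(i)} If $\tau>\mu\ln\Lambda+e_p$, then
$s^-(r)\ge\tau-\mu\ln\Lambda+\ln\Lambda_0-e_p$.

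{\rm(ii)} If $\tau>\Psi(\Lambda_1)-\delta\ln\Lambda+e_p$, then
$s^-(r)\ge\tau+\delta\ln\Lambda-e_p$.}

\medskip{\bf Proof.}~ Let $M=\lfloor q^{rn}\rfloor$.

(i) By Chebyshev's inequality, at least half of the words $c\in\mathbb F_Q^n$ satisfy
$|f^{-1}(c)|\ge\Lambda_0^n\exp(-n^{2/3})$. After a suitable translation of $C^*$, at
least half of its words do. By (\ref{TVZ}) and the assumption, $|C^*|/2\ge M$ for large
$n$. Choose $M$ of these words and one preimage of each. The map $f$ does not increase
distances, so each choice is a code with relative distance greater than $\delta$. Thus
$$
 Z_n(M)\ge\Big(\frac{|C^*|}{2M}\,\Lambda_0^n\exp(-n^{2/3})\Big)^M,
$$
and (\ref{TVZ}) gives (i).

(ii) For $x\in F^n$ let $m_i(x)$ be the size of the class of $x_i$. By Chebyshev's
inequality, the set $U$ of words with $\frac1n\sum_im_i(x)\le\Lambda_1+n^{-1/3}$
contains at least half of $F^n$. By averaging over translations of $C^*$, we may
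assume that $S=U\cap f^{-1}(C^*)$ has at least $\frac12|C^*|\Lambda^n$ words. Then
\begin{equation}\label{room}
 \tfrac1n\ln(|S|/M)\ge\tau+\delta\ln\Lambda-e_p-o(1).
\end{equation}
Two words of $S$ within distance $d$ have the same image under $f$. So for $x\in S$ and
$0<z\le1$, the inequality of arithmetic and geometric means gives
$$
 |S\cap B(x,d)|\le z^{-d}\prod_{i=1}^n\big(1+(m_i(x)-1)z\big)
 \le z^{-\delta n}\big(1+(\Lambda_1-1+n^{-1/3})z\big)^n .
$$
By (\ref{Psi-min}), $|S\cap B(x,d)|\le e^{n\Psi(\Lambda_1)+o(n)}$. By (\ref{room}) and
the assumption, this is at most $\frac{|S|}{2M}$ for large $n$. Lemma 4.2 and
(\ref{room}) give (ii).\qed

\medskip{\bf Proof of Theorem 4.3.}~ Here $o(1)$ refers to $q\to\infty$, and
$\tau=\varphi(\ell)$. By the prime number theorem, for any $\Lambda^*\ge1$ with
$\Lambda^*=o(q)$ we can choose $p\to\infty$ such that $\Lambda\ge1$ and
$\Lambda=(1+o(1))\Lambda^*$. Passing to subsequences, we may assume that either
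$m=\lfloor\ell\rfloor$ is constant or $\ell\to\infty$.

Suppose first that $m$ is constant. Then $\tau\ge\varphi(m)$, and we must show that
$s^-(r)\ge\tau+\delta\ln m-o(1)$. We shall take $\Lambda^*$ constant, so that $e_p\to0$.

{\it Case 1}:~ $m=1$. Take $\Lambda^*=1$. Since $\tau$ is bounded away from $0$,
Lemma 4.3(i) gives $s^-(r)\ge\tau-o(1)$.

{\it Case 2}:~ $m\ge2$ and $m\mu\le1$. Take $\Lambda^*=m-\eps$ with a small $\eps>0$.
Since $\mu\ln(m-\eps)<\varphi(m)$, Lemma 4.3(i) applies for large $q$. The excess of its
lower bound over $\tau$ tends to $\delta\ln m$ as $q\to\infty$ and then $\eps\to0$.

{\it Case 3}:~ $m\mu>1$. Take $\Lambda^*=m-\eps$, where $0<\eps<1$ and $(m-\eps)\mu>1$.
For $m-1<\Lambda<m$ a direct computation gives
$$
 \frac{\Lambda_1-1}\Lambda=\Big(1-\frac1m\Big)\Big(1-\frac{(m-\Lambda)^2}{\Lambda^2}\Big).
$$
For large $q$ we have $\Lambda_1\mu>1$, and hence
$$
 \Psi(\Lambda_1)-\delta\ln\Lambda
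 =\varphi(m)+\delta\ln\Big(1-\frac{\eps^2}{(m-\eps)^2}\Big)+o(1).
$$
So Lemma 4.3(ii) applies, and $s^-(r)\ge\tau+\delta\ln(m-\eps)-o(1)$. Let $\eps\to0$.

Finally suppose that $\ell\to\infty$. Take $\Lambda^*=(1-\eps)\ell$ with $0<\eps<1$.
Since $\frac{\Lambda_1-1}\Lambda=1-\frac1\Lambda+O(\Lambda^{-2})$, we have
$$
 \tau-\big(\Psi(\Lambda_1)-\delta\ln\Lambda\big)
 =\Big(\frac{\delta\eps}{1-\eps}+o(1)\Big)\frac1\ell .
$$
On the other hand, $e_p=O(\sqrt{\ell/q}\,\ln q)=o(1/\ell)$ because $\ell^3\ln^2q=o(q)$.
Lemma 4.3(ii) gives $s^-(r)\ge\Psi(\ell)+\delta\ln(1-\eps)-o(1)$. Let $\eps\to0$.\qed

\medskip
Near the GV-bound the result takes a simple form. If $r=r_\delta+\frac g{\ln q}$, then
$g=\varphi(q)-\varphi(\ell)$. When $g\to0$ and $gq\to\infty$, this means that
$\ell=(1+o(1))\delta/g$.

\medskip{\bf Corollary 4.2.}~ {\it Fix $\delta\in(0,1)$ and let $q\to\infty$. Assume that
$g=g(q)\to0$ and $g^3q/\ln^2q\to\infty$. Then}
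$$
 s^\pm\Big(r_\delta+\frac g{\ln q}\Big)=h(\delta)+\delta\ln\frac\delta g+o(1).
$$

\medskip
At the GV-bound itself the entropy is $h(\delta)+\delta\ln(q-1)$. So for $g=q^{-a}$ with
$0<a<\frac13$, only a fraction $a+o(1)$ of the entropy is left.

\medskip{\bf Remark 4.1.}~ The blow-ups also show that Theorem 3.1 is asymptotically sharp
at the integers. Let $m\ge2$ and $q=mp^2$. The set $S=f^{-1}(C^*)$ satisfies the hypothesis
of the theorem for every $\ell<me^{-e_p/\delta}$ and large $n$. Each of its words has
exactly $\sum_{w\le d}\binom nw(m-1)^w=e^{n\Psi(m)+o(n)}$ words of $S$ within distance $d$.
As $p\to\infty$ we have $e_p\to0$.

\medskip{\bf Remark 4.2.}~ The two parts of Area II in \cite[Remark 4.4]{F} differ in the
order of the logarithm of the density.

{\bf Area II$'$:} for $\frac12r_\delta<r\le r_\delta$, the quantity $-\ln P_n(M)$ is
asymptotic to the mean of $\N_{C_r}(\delta)$, as it would be for a Poisson variable.
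It is $o(M)$.

{\bf Area II$''$:} for $r>r_\delta$, the density is $0$ or $\exp(-\Theta(nM))$. Under the
assumptions of Theorem 4.3, with $\ell$ an integer or $\ell\to\infty$, the constant in the
exponent is $\delta\ln(q/\ell)+o(1)$ as $q\to\infty$.

\section{Random linear codes}

In this section $F$ is a finite field, and $L_r$ is a uniformly random subspace of $F^n$ of
dimension $k=\lfloor rn\rfloor$. The proof below combines the step by step covering argument
for linear codes (cf. \cite{C}), the relation between packing and covering used in \cite{CV},
and concentration of measure.

\medskip{\bf Theorem 5.1.}~ {\it Fix $q$, $\delta\in(0,\delta_0)$ and $r\in(r_\delta,1)$.
There is a $c>0$ such that, for large $n$, either $\Pr(\Delta(L_r)>\delta)=0$ or}
$$
 q^{-n^2}\le\Pr\big(\Delta(L_r)>\delta\big)\le e^{-cn^2}.
$$

{\bf Proof.}~ The lower bound holds because there are at most $q^{n^2}$ subspaces.
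For the upper bound choose $0<\delta'<\delta$ and $\eps>0$ with $r_{\delta'}+3\eps<r$. Put
$\zeta=\frac12(\delta-\delta')^2$ and $t_1=\lfloor(r_{\delta'}+2\eps)n\rfloor$.
Let $x_1,\dots,x_k$ be independent uniform vectors. They are linearly independent with
probability $1-o(1)$, and in that case their span is distributed as $L_r$.

Let $v_t$ be the density of $A_t={\rm span}(x_1,\dots,x_t)+B(0,\delta'n)$; thus
$v_0=q^{-r_{\delta'}n-o(n)}$. The set $A_{t+1}$ is the union of the $q$ translates
$A_t+ax_{t+1}$, $a\in F$. Given $x_1,\dots,x_t$, any two of them meet in expected density
$v_t^2$. Call the step $t$ {\em slow} if $v_{t+1}<q(1-\frac1n)v_t$. By Markov's inequality,
this has conditional probability at most $nqv_t$. Since $v_t$ is non-decreasing and at most
$1$, at most $r_{\delta'}n+o(n)$ steps are not slow. So if $v_{t_1}<e^{-\zeta n}$, then at
least $\eps n$ steps $t<t_1$ are slow and have $v_t<e^{-\zeta n}$. This has probability at most
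$$
 2^n\big(nqe^{-\zeta n}\big)^{\eps n}=\exp\big(-(\eps\zeta-o(1))n^2\big).
$$

Now condition on $x_1,\dots,x_{t_1}$ with $v_{t_1}\ge e^{-\zeta n}$. Let $U$ be the set of words
at distance greater than $\delta n$ from their span. The distance between $U$ and $A_{t_1}$ is at
least $(\delta-\delta')n$. By the bounded differences inequality \cite{McD}, two subsets of $F^n$
at distance at least $D$ have densities whose product is at most $e^{-D^2/n}$. So $U$ has density
at most $e^{-\zeta n}$. If $x_1,\dots,x_k$ form a basis of a code with relative distance greater
than $\delta$, then the last $k-t_1\ge\eps n$ of them lie in $U$. This has probability at most
$e^{-\eps\zeta n^2}$. Any $c<\eps\zeta$ will therefore do.\qed

\section{Conclusion}

The typical value of the cumulative distance enumerator locates the threshold for the density of
the codes with relative distance greater than $\delta$. We have shown that its least value over
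large sets of words controls the number of these codes beyond the GV-bound. For every alphabet,
their entropy drops at the GV-bound by at least $\kappa\ln q$, and up to the Singleton bound it
stays at most the ball exponent $\Psi(\ell)$. As $q\to\infty$, blow-ups of algebraic geometry codes
attain this upper bound up to $o(1)$ for each fixed integer $\ell\ge2$, and for $\ell\to\infty$ with
$\ell^3\ln^2q=o(q)$.

Three questions remain open. For a fixed non-integral $\ell$, our upper and lower bounds for the
entropy do not meet. The exact size of the drop at the GV-bound is not determined, even for large
$q$. Finally, Theorem 5.1 does not decide whether $n^{-2}\ln\Pr(\Delta(L_r)>\delta)$ also jumps at
the GV-bound, because the constant $c$ in its proof tends to $0$ as $r\to r_\delta$.

\end{document}
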